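\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Ind}[1]{\mathbb I\{#1\}}
\newcommand{\gtwo}{\widehat g^{\,\mathrm{two}}_m}

\title{\bf How small can the bias of a best-of-$N$ gradient be?\\
An order-statistic perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model that will be deployed with best-of-$N$ sampling is usually trained with only $m\ll N$ rollouts per prompt. For rewards with a Gaussian upper tail, Li, Qian and Mou estimate the resulting policy gradient with variance $O(\log N/m)$ and bias $O(\sqrt{\log N}\,m^{-k})$, for any fixed $k$. We show that at this variance the minimax bias is $\sqrt{\log N}\,e^{-\Theta(m)}$. The upper bound is attained by a closed-form advantage built from two order statistics. It holds for every $m\ge3$ and replaces bounded policy scores by a fourth-moment condition. This relaxation is essential, because bounded scores and a Gaussian tail together force the target gradient to vanish. The lower bound covers all estimators with a fixed rollout budget and no prior bound on the location of the rewards. Both restrictions are necessary: with variance still $O(\log N/m)$, a random budget of mean at most $m$ permits zero bias, and a known reward range permits bias $\sqrt{\log N}\,m^{-\Omega(m)}$.
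\end{abstract}

\section{Introduction}

Best-of-$N$ sampling returns the highest-scoring of $N$ responses, so its value depends on the upper tail of the reward distribution. Unbiased policy gradients for this value are available when training can afford at least $N$ rollouts per prompt \cite{tang,walder,ordergrad}. With $m\ll N$ rollouts, the gradient has to be extrapolated from a model of the tail.

Li, Qian and Mou \cite{lqm} carry out this extrapolation for Gaussian upper tails. Their plug-in estimator, TEA, has bias $O(\sqrt{\log N}/m)$. Their strongest guarantee \cite[Theorem~2]{lqm}, which to our knowledge is the best available, concerns a jackknife-type correction called Prefix-TEA. For fixed integers $1\le k\le J$, a rational tail fraction and all sufficiently large $m$, it gives
\begin{equation}\label{eq:prior}
\text{bias}\le C_{k,J}\frac{\sqrt{\log N}}{m^k},
\qquad
\text{variance}\le C_{k,J}\frac{\log N}{m}.
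\end{equation}
Averaging over prompts and training steps reduces variance but leaves bias intact, so the bias sets the error floor in their convergence guarantee. Since the variance constant in \eqref{eq:prior} depends on $k$, one cannot simply let $k$ grow. We therefore ask:
\begin{quote}
\emph{What is the smallest bias attainable from $m$ rollouts at variance $O(\log N/m)$?}
\end{quote}
We determine its order on the exponential scale. The paper makes the following contributions.
\begin{itemize}
\item We give a two-rank estimator with bias $O(\sqrt{\log N}\,e^{-cm})$ and variance $O(\log N/m)$, with an explicit exponent $c$ (Theorem~\ref{thm:upper}). It needs no sample splitting, no lower bound on the tail scale and no rationality condition. It also allows unbounded scores, without which the problem is degenerate (Proposition~\ref{prop:degenerate}).
\item We prove that every estimator with variance $O(\log N/m)$ has worst-case bias at least $\sqrt{\log N}\,e^{-Cm}$, and that the mean squared error $\log N/m$ is optimal (Theorem~\ref{thm:lower}).
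\item We identify two ways past this barrier. A random budget removes the bias entirely (Theorem~\ref{thm:random}). Knowledge of the reward-range constants of \cite{lqm} lets the order $k$ in \eqref{eq:prior} grow linearly in $m$ while the variance constant stays fixed (Theorem~\ref{thm:range}).
\end{itemize}
Appendix~\ref{app:related} reviews earlier work and the origins of the techniques we use.

\section{Problem setup and target gradient}

\subsection{Rewards, scores and the tail model}

For a prompt $x\sim P_X$ and a response $y\sim\pi_\theta(\cdot\mid x)$, let $R=R(x,y)$ be the reward and $S=\nabla_\theta\log\pi_\theta(y\mid x)$ the score. A \emph{rollout} is an independent copy of $(R,S)$. An \emph{estimator} is a measurable function of rollouts and independent randomness. We usually suppress $(\theta,x)$, and $\nabla$ always means $\nabla_\theta$.

Let $F$ be the distribution function of $R$, and let $\phi,\Phi$ be the standard normal density and distribution function. Put $\bar F=1-F$, $\bar\Phi=1-\Phi$ and $z_u=\Phi^{-1}(1-u)$. For a random vector $X$, write $\|X\|_s=(\E\|X\|^s)^{1/s}$ and $\Var X=\E\|X-\E X\|^2$. As in \cite{lqm}, policies are taken to satisfy the likelihood-ratio identity $\nabla\E f(R)=\E[f(R)S]$ for bounded measurable $f$. In particular, $\E S=0$.

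\begin{assumption}\label{as:tail}
Fix $\alpha\in(0,1/2)$ and set $p=2\alpha$. For all $(\theta,x)$, the reward has a density, and above $q=F^{-1}(1-p)$ this is the $\mathcal N(\mu,\sigma^2)$ density. Here $\mu=\mu_\theta(x)$ and $\sigma=\sigma_\theta(x)>0$ are differentiable in $\theta$.
\end{assumption}

\begin{assumption}\label{as:mom}
For all $(\theta,x)$, we have $\|R-\E R\|_4\le M$ and $\|S\|_4\le G$.
\end{assumption}

Assumption~\ref{as:tail} is the tail model of \cite{lqm}, and it implies $q=\mu+\sigma z_p$. That paper also assumes $\E R^4\le M_R$, $\sigma\ge\sigma_{\min}$, and $\|S\|\le G$ pointwise. These conditions imply Assumption~\ref{as:mom} with $M=2M_R^{1/4}$. Centered moments are natural here because a reward learned from pairwise preferences is identified only up to a shift.

\subsection{Policy gradient of the surrogate objective}

Fix $N\ge2$. Let $V_N$ be the expected maximum of $N$ independent rewards, and let $c_N\asymp\sqrt{\log N}$ be the expected maximum of $N$ independent standard normals. The surrogate for $V_N$ in \cite{lqm} equals $\mu+c_N\sigma$, as shown in the proof of their Lemma~1. Their training objective and promptwise target gradient are therefore
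\[
\widehat J(\theta)=\E_{x\sim P_X}\bigl[\mu_\theta(x)+c_N\sigma_\theta(x)-\beta K_\theta(x)\bigr],
\qquad
g=\nabla\mu+c_N\nabla\sigma,
\]
where $K_\theta(x)$ is the KL divergence to a reference policy and $\beta\ge0$. The target $g$ is linked to the rollouts through
\[
h(t):=\nabla\bar F(t)=\E[S\,\Ind{R>t}].
\]

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{as:tail} and \ref{as:mom},
\begin{equation}\label{eq:h}
h(\mu+\sigma z)=\sigma^{-1}\phi(z)\,(\nabla\mu+z\nabla\sigma),\qquad z>z_p.
\end{equation}
Moreover, with $C$ depending only on $\alpha$,
\[
\sigma+\|R-q\|_4\le CM,
\qquad
\|\nabla\mu\|+\|\nabla\sigma\|+\int_\R\|h(t)\|\,dt\le CMG.
\]
\end{lemma}

Identity \eqref{eq:h} explains why we do not assume bounded scores.

\begin{proposition}\label{prop:degenerate}
If Assumption~\ref{as:tail} holds and $\|S\|\le G$ almost surely, then $\nabla\mu=\nabla\sigma=0$, and hence $g=0$.
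\end{proposition}

Both statements are proved in Appendix~\ref{app:setup}. Thus, under the hypotheses of \eqref{eq:prior} as stated in \cite{lqm}, the zero estimator is exact. Assumption~\ref{as:mom} admits nonzero gradients, as Gaussian location and scale families show.

\section{Finite-sample gradient estimators}

\subsection{A promptwise estimator with exponentially small bias}

\paragraph{Top-rank gradients.}
Draw $m$ rollouts and sort the rewards as $R_{[1]}>\dots>R_{[m]}$. For $1\le\ell<m$, define
\[
D_{m,\ell}:=\frac1\ell\sum_{i=1}^m\bigl(R_i-R_{[\ell+1]}\bigr)_+S_i .
\]
This is a leave-one-out policy gradient for the average of the top $\ell$ rewards (compare \cite{tamar,tang,ordergrad}). Let $e_{m,\ell}$ be the expected average of the top $\ell$ among $m$ independent standard normals, and put
\[
B_{m,\ell}(u):=\Prob\bigl(\mathrm{Bin}(m-1,u)\le\ell-1\bigr).
\]

\begin{lemma}\label{lem:mean}
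Under Assumptions~\ref{as:tail} and \ref{as:mom}, with $C$ depending only on $\alpha$,
\[
\bigl\|\E D_{m,\ell}-(\nabla\mu+e_{m,\ell}\nabla\sigma)\bigr\|
\le CMG\,\frac m\ell\,B_{m,\ell}(p).
\]
Also $\E D_{N,1}=\nabla V_N$, so that $\|\nabla V_N-g\|\le CMG\,N(1-p)^{N-1}$.
\end{lemma}

The last bound transfers all our guarantees from $g$ to the exact best-of-$N$ gradient.

\paragraph{Two-rank extrapolation.}
When $\ell/m$ stays in a compact subinterval of $(0,p)$, Lemma~\ref{lem:mean} says that $\E D_{m,\ell}$ is affine in the known number $e_{m,\ell}$, up to an exponentially small error. Two ranks determine this line, and we evaluate it at $c_N$. Fix $\rho\in(0,p)$, let $k=\max\{2,\lceil\rho(m-1)\rceil\}$ and $j=\lfloor k/2\rfloor$, and set
\begin{equation}\label{eq:two}
\gtwo:=\omega D_{m,j}+(1-\omega)D_{m,k},
\qquad
\omega:=\frac{c_N-e_{m,k}}{e_{m,j}-e_{m,k}} .
\end{equation}
Equivalently, $\gtwo=m^{-1}\sum_iA_iS_i$ with the advantage
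\[
A_i=\frac{m\omega}{j}\bigl(R_i-R_{[j+1]}\bigr)_+
+\frac{m(1-\omega)}{k}\bigl(R_i-R_{[k+1]}\bigr)_+ .
\]
Computing it takes one sort and one precomputed constant. Write $\kl(\rho\|p)=\rho\log\frac\rho p+(1-\rho)\log\frac{1-\rho}{1-p}$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:tail} and \ref{as:mom}, for every $m\ge3$ and $N\ge2$,
\[
\|\E\gtwo-g\|\le CMG\sqrt{\log N}\;e^{-m\kl(\rho\|p)},
\qquad
\Var\gtwo\le CM^2G^2\,\frac{\log N}{m},
\]
where $C$ depends only on $(\alpha,\rho)$.
\end{theorem}

See Appendix~\ref{app:upper} for the proofs of Lemma~\ref{lem:mean} and Theorem~\ref{thm:upper}. Taking $\rho$ small brings the exponent arbitrarily close to $-\log(1-2\alpha)$, the exponent of the event that no rollout reaches the modeled tail. In the default setting of \cite{lqm}, where $\alpha=1/4$ and $m=64$, the choice $\rho=1/4$ gives $(j,k)=(8,16)$ and $B_{m,k}(p)<2\times10^{-5}$.

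\subsection{A matching lower bound}

Let $\mathcal P$ be the class of single-prompt policy families $(\pi_\theta)_{\theta\in\R}$ that satisfy Assumptions~\ref{as:tail} and \ref{as:mom} with given $(\alpha,M,G)$. The rollouts and the target $g$ are taken at $\theta=0$. An estimator may depend on $(\alpha,M,G,m,N)$, and it need not be linear in the scores.

\begin{theorem}\label{thm:lower}
There are $c,C>0$, depending only on $\alpha$, such that the following hold for all $m\ge1$, all $N\ge2$ and every estimator $\widehat g$ that uses $m$ rollouts.
\begin{enumerate}
\item[(a)] $\sup_{\mathcal P}\E|\widehat g-g|^2\ge cM^2G^2\log N/m$.
\item[(b)] If $\sup_{\mathcal P}\Var\widehat g\le\kappa M^2G^2\log N/m$ for some $\kappa\ge2$, then
\[
\sup_{\mathcal P}|\E\widehat g-g|\ge MG\sqrt{\log N}\;\kappa^{-Cm}.
\]
\end{enumerate}
\end{theorem}

Together, Theorems~\ref{thm:upper} and \ref{thm:lower} show that for each fixed, sufficiently large $\kappa$, the minimax bias under the constraint in (b) is
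\[
MG\sqrt{\log N}\;e^{-\Theta(m)}.
\]

Appendix~\ref{app:lower} contains the proof. The idea for (b) is to build policies whose scores carry information about $g$ only at rewards above a fixed level. The expectation of an estimator is an entire function of the reward location. If the bias is very small, it therefore remains small when the location is moved so far down that this level is rarely reached. Accuracy at that location requires a large variance.

\subsection{Random budgets and known reward ranges}

Theorem~\ref{thm:lower} assumes that the number of rollouts is fixed and that the reward location is unrestricted. Its conclusion (b) fails if either assumption is dropped.

\begin{theorem}\label{thm:random}
Under Assumptions~\ref{as:tail} and \ref{as:mom}, for every $m\ge3$ there is an estimator $\widehat g^{\,\mathrm{rand}}_m$ whose number of rollouts is drawn in advance and has mean at most $m$, such that
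\[
\E\widehat g^{\,\mathrm{rand}}_m=g,
\qquad
\Var\widehat g^{\,\mathrm{rand}}_m\le CM^2G^2\,\frac{\log N}{m}.
\]
The estimator depends only on $(\alpha,m,N)$, and $C$ depends only on $\alpha$.
\end{theorem}

\begin{theorem}\label{thm:range}
Let Assumption~\ref{as:tail} hold, and suppose that $\|S\|_4\le G$, $\E R^4\le M_R$ and $\sigma\ge\sigma_{\min}>0$ for all $(\theta,x)$, with known constants. For every $m\ge1$ there is an estimator $\widehat g^{\,\mathrm{range}}_m$ using $m$ rollouts such that
\[
\|\E\widehat g^{\,\mathrm{range}}_m-g\|\le C\,\frac{\sqrt{\log N}}{m^{cm}},
\qquad
\Var\widehat g^{\,\mathrm{range}}_m\le C\,\frac{\log N}{m},
\]
where $c,C>0$ depend only on $(\alpha,G,\sigma_{\min},M_R)$.
\end{theorem}

The constructions are in Appendices~\ref{app:random} and \ref{app:range}.

\begin{remark}
The gain in Theorem~\ref{thm:range} has an unavoidable cost. The instances behind Theorem~\ref{thm:lower}(b) have $\sigma\ge1/2$, $\|S\|_4=O(1)$ and $\E R^4\le C\log^2\kappa$. So for $\sigma_{\min}=1/2$, fixed $G$ and large $M_R$, any estimator with superexponentially small bias has a variance constant of at least $e^{c\sqrt{M_R}}$. The variance constant in Theorem~\ref{thm:upper} is only $O(\sqrt{M_R})$.
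\end{remark}

\subsection{Post-training implication}

Consider the update $\theta_{t+1}=\theta_t+\gamma\widehat G_t$, where $\widehat G_t$ averages $\widehat g-\beta\nabla K_{\theta_t}(x)$ over $P$ independent prompts.

\begin{proposition}\label{prop:sgd}
Let $\widehat g$ be the estimator of Theorem~\ref{thm:upper}, \ref{thm:random} or \ref{thm:range}, under the hypotheses of that theorem. Suppose that $\widehat J$ is $L$-smooth with supremum $\widehat J^\star<\infty$, and that $\|\nabla K_\theta(x)\|\le G$. Then for $0<\gamma\le1/L$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\widehat J(\theta_t)\|^2
\le\frac{2(\widehat J^\star-\widehat J(\theta_0))}{\gamma T}
+C\mathsf B_m+C\gamma L\,\frac{\log N+\beta^2}{P}.
\]
Here $\mathsf B_m$ equals $e^{-2m\kl(\rho\|p)}\log N$, $0$ or $m^{-2cm}\log N$, respectively, and $C$ does not depend on $(m,N,\beta,\gamma,L,P,T)$.
\end{proposition}

The proof is in Appendix~\ref{app:sgd}. Hold the problem parameters fixed and take $\gamma\asymp T^{-1/2}$. To make the right-hand side at most $\varepsilon^2$, Theorem~\ref{thm:upper} needs $O(\varepsilon^{-4}\log(1/\varepsilon))$ rollouts in total, and Theorem~\ref{thm:random} needs $O(\varepsilon^{-4})$ in expectation. The floor $\mathsf B_m=m^{-2k}\log N$ of \cite[Proposition~1]{lqm} leads to $O(\varepsilon^{-4-1/k})$.

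\section{Discussion}

Under a Gaussian tail, all polynomial terms in the finite-rollout bias can be removed at once by calibrating against expected normal order statistics. An exponentially small remainder is unavoidable unless the budget is randomized or the reward range is known. Several questions remain.
\begin{itemize}
\item The exponents in Theorems~\ref{thm:upper} and \ref{thm:lower} are both linear in $m$, but their constants do not match. We also do not claim that the rate $m^{-cm}$ in Theorem~\ref{thm:range} is optimal.
\item Our results are theoretical and assume that the tail model is exact. We have not tested \eqref{eq:two} on language models, where misspecification of the tail adds a further source of error.
\end{itemize}

\appendix

\section{Additional related work}\label{app:related}

\paragraph{Tail extrapolation.}
The Gaussian tail model, the surrogate objective and the gradient estimation problem are due to Li, Qian and Mou \cite{lqm0,lqm}. Estimating location and scale by calibrating order statistics against their standardized expectations goes back to Lloyd \cite{lloyd} and Gupta \cite{gupta}. The estimator \eqref{eq:two} applies that idea to gradients.

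\paragraph{Order-statistic policy gradients.}
Unbiased gradients of max@$K$ objectives, with $K$ at most the group size, appear in \cite{tang,walder,maxpo}, and $D_{m,1}$ is the leave-one-out estimator of \cite{tang}. OrderGrad \cite{ordergrad} treats general weighted sums of order statistics, including top-$\ell$ averages. TailRL \cite{tailrl} estimates a mixture of best-of-$K$ gradients truncated at the group size. The hinge form of $D_{m,\ell}$ is familiar from CVaR gradients \cite{tamar}, so we claim no novelty for this building block. The unbiasedness results above concern objectives that can be formed within the rollout group, whereas our target involves $N\gg m$ samples.

\paragraph{Bias reduction and its limits.}
Van Zwet \cite{zwet} showed that censoring on a fixed set often rules out unbiased estimation. Doss and Sethuraman \cite{doss} showed that when no unbiased estimator exists, driving the bias to zero makes the variance diverge. Theorem~\ref{thm:lower} quantifies such a tradeoff in the sample size. Its proof uses two standard tools: the $\chi^2$ change-of-expectation inequality (see \cite{dsh}) and Chebyshev's bound on polynomial extrapolation. Theorem~\ref{thm:random} uses the randomized multilevel scheme of Blanchet and Glynn \cite{bg}, which was applied to robust objectives in \cite{levy}. Polynomial matching on an observed region, a step in the proof of Theorem~\ref{thm:range}, is used for censored Gaussian mixtures in \cite{tai}. Proposition~\ref{prop:sgd} follows the usual stochastic gradient argument \cite{gl}.

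\section{Proofs for the problem setup}\label{app:setup}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The quantile $q=\mu+\sigma z_p$ is continuous in $\theta$. For fixed $t>q$, the identity $\bar F(t)=\bar\Phi((t-\mu)/\sigma)$ thus holds in a neighborhood of $\theta$. Differentiating it gives \eqref{eq:h}. This step uses only Assumption~\ref{as:tail}.

The event $|R-\E R|\ge|q-\E R|$ has probability at least $\min\{p,1-p\}$. By Markov's inequality, $|q-\E R|\le CM$, and so $\|R-q\|_4\le CM$. For a standard normal $Z$ we have $\sigma\E(Z-z_p)_+=\E(R-q)_+$, which gives $\sigma\le CM$.

Since $\|h\|\le G$, evaluating \eqref{eq:h} at $z_p+1$ and $z_p+2$ gives $\|\nabla\mu\|+\|\nabla\sigma\|\le C\sigma G$. Finally, $\E S=0$ implies $h(t)=-\E[S\,\Ind{R\le t}]$. Using this form for $t\le q$ and the definition for $t>q$, we get $\int\|h\|\le\E[\|S\|\,|R-q|]\le CMG$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:degenerate}]
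For $z>\max\{z_p,0\}$, we have $\|h(\mu+\sigma z)\|\le G\bar\Phi(z)\le G\phi(z)/z$. By \eqref{eq:h}, $\|\nabla\mu+z\nabla\sigma\|\le G\sigma/z$. Letting $z\to\infty$ gives first $\nabla\sigma=0$ and then $\nabla\mu=0$.
\end{proof}

\section{Proofs for the finite-sample results}

Positive constants $c,C$ may change between occurrences. They depend only on the quantities allowed in the statement being proved.

\subsection{Proofs of Lemma~\ref{lem:mean} and Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Let $Y_i$ be the $\ell$-th largest reward among the rollouts other than $i$. If $R_i$ is in the top $\ell$, then $Y_i=R_{[\ell+1]}$. Otherwise $R_i\le R_{[\ell+1]}\le Y_i$. In both cases $(R_i-R_{[\ell+1]})_+=(R_i-Y_i)_+$.

The variable $Y_i$ is independent of $(R_i,S_i)$, and $\Prob(Y_i\le t)=B_{m,\ell}(\bar F(t))$. Writing $(R_i-Y_i)_+=\int\Ind{Y_i\le t<R_i}\,dt$ and applying Fubini's theorem, we obtain
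\begin{equation}\label{eq:ED}
\E D_{m,\ell}=\frac m\ell\int_\R B_{m,\ell}(\bar F(t))\,h(t)\,dt .
\end{equation}
In a standard normal sample of size $m$, an observation with value $z$ lies in the top $\ell$ with probability $B_{m,\ell}(\bar\Phi(z))$. Hence
\begin{equation}\label{eq:e}
1=\frac m\ell\int_\R B_{m,\ell}(\bar\Phi(z))\phi(z)\,dz,
\qquad
e_{m,\ell}=\frac m\ell\int_\R B_{m,\ell}(\bar\Phi(z))\,z\phi(z)\,dz .
\end{equation}
Use \eqref{eq:e} to write $\nabla\mu+e_{m,\ell}\nabla\sigma$ as an integral, and subtract it from \eqref{eq:ED}. By \eqref{eq:h} the upper-tail parts cancel, leaving
\[
\frac m\ell\left[\int_{-\infty}^{q}B_{m,\ell}(\bar F(t))h(t)\,dt
-\int_{-\infty}^{z_p}B_{m,\ell}(\bar\Phi(z))\phi(z)(\nabla\mu+z\nabla\sigma)\,dz\right].
\]
In both integrals the argument of the decreasing function $B_{m,\ell}$ is at least $p$. Lemma~\ref{lem:basic} now gives the first claim.

For the second claim, write $V_N=\int(\Ind{t>0}-F(t)^N)\,dt$. By the Cauchy--Schwarz and Markov inequalities,
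\begin{equation}\label{eq:env}
\|h(t)\|\le G\sqrt{F(t)\bar F(t)},
\qquad
\sqrt{F(t)\bar F(t)}\le\min\Bigl\{1,\frac{M^2}{(t-\E R)^2}\Bigr\}.
\end{equation}
The mean $\E R$ is within $CM$ of $q$, so it is locally bounded in $\theta$. We may therefore differentiate under the integral, which gives $\nabla V_N=N\int F^{N-1}h=\E D_{N,1}$. Finally, $e_{N,1}=c_N$ and $B_{N,1}(p)=(1-p)^{N-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $m\ge3$ we have $1\le j<k<m$, $m/j\le C$ and $e_{m,j}>e_{m,k}$. If $m\to\infty$ and $\ell/m\to u\in(0,1)$, then $B_{m,\ell}(\bar\Phi(z))\to\Ind{z>z_u}$ for $z\ne z_u$. Dominated convergence in \eqref{eq:e} gives $e_{m,\ell}\to\E[Z\mid Z>z_u]$, which is strictly decreasing in $u$. Since $j/m\to\rho/2$ and $k/m\to\rho$, it follows that $e_{m,j}-e_{m,k}\ge c$ and $|e_{m,k}|\le C$ for all $m\ge3$. Therefore
\begin{equation}\label{eq:omega}
|\omega|+|1-\omega|\le C\sqrt{\log N}.
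\end{equation}

\paragraph{Bias.}
By construction, $\omega e_{m,j}+(1-\omega)e_{m,k}=c_N$. Lemma~\ref{lem:mean} and \eqref{eq:omega} then bound the bias by $CMG\sqrt{\log N}\,B_{m,k}(p)$. If $\rho(m-1)\ge1$, then $k-1\le\rho(m-1)$, and Chernoff's inequality gives $B_{m,k}(p)\le e^{-(m-1)\kl(\rho\|p)}$. Enlarging $C$ covers the finitely many other values of $m$.

\paragraph{Variance.}
By \eqref{eq:omega}, it suffices to show that $\Var D_{m,\ell}\le CM^2G^2/m$ for $\ell\in\{j,k\}$. The inequality $\|D_{m,\ell}\|\le\sum_{i,i'}|R_i-R_{i'}|\,\|S_i\|$ gives $\|D_{m,\ell}\|_2\le2m^2MG$, which handles bounded $m$. We may thus assume that $\ell\le m-2$ and that $u=\ell/m$ lies in a fixed compact subinterval of $(0,p)$.

Let $r=\mu+\sigma z_u$ and $\widehat r=R_{[\ell+1]}$. Choose a constant $t_0>0$ with $z_u-t_0\ge z_p$ for all such $u$. For $0<t\le t_0$, the tail model gives
\[
\bar F(r+\sigma t)\le u-ct,\qquad \bar F(r-\sigma t)\ge u+ct .
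\]
If $\widehat r>r+\sigma t$, then more than $mu$ rewards exceed $r+\sigma t$. If $\widehat r<r-\sigma t$, then at most $mu$ rewards exceed $r-\sigma t$. Hoeffding's inequality yields
\[
\Prob(|\widehat r-r|>\sigma t)\le2e^{-cmt^2},\qquad0<t\le t_0 .
\]
At least two rewards are $\ge\widehat r$ and at least two are $\le\widehat r$, so at least two satisfy $|R_i-r|\ge|\widehat r-r|$. By independence and Lemma~\ref{lem:basic},
\[
\E|\widehat r-r|^8\le\sum_{i\ne i'}\E\bigl[|R_i-r|^4|R_{i'}-r|^4\bigr]\le Cm^2M^8 .
\]
Split according to whether $|\widehat r-r|\le\sigma t_0$, and use Cauchy--Schwarz on the complement:
\[
\E|\widehat r-r|^4\le8\sigma^4\int_0^{t_0}t^3e^{-cmt^2}dt+CmM^4e^{-cmt_0^2/2}\le\frac{CM^4}{m^2}.
\]

Now let $\widetilde D=\ell^{-1}\sum_i(R_i-r)_+S_i$. Its summands are independent, so $\Var\widetilde D\le CM^2G^2/m$. The positive part is $1$-Lipschitz, so
\[
\|D_{m,\ell}-\widetilde D\|_2\le\frac m\ell\,G\,\|\widehat r-r\|_4\le\frac{CMG}{\sqrt m}.
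\]
These two bounds give $\Var D_{m,\ell}\le CM^2G^2/m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Multiplying the rewards by $s>0$ multiplies $M$ and $g$ by $s$. Replacing $\pi_\theta$ by $\pi_{s\theta}$ multiplies $G$ and $g$ by $s$. It therefore suffices to treat one pair $(M,G)$, which we take to be large absolute constants. Averaging over auxiliary randomness preserves the bias and does not increase the variance, so we may assume that $\widehat g$ is deterministic.

\paragraph{Hard instances.}
Fix $W\ge2+2|z_p|$ and put $a=a_0/(W^2\sqrt m)$, where $a_0\in(0,1/2)$ is a small absolute constant. For $r\in\R$ and $\zeta\in\mathbb C$, define
\begin{gather*}
\chi(r)=\min\{1,(r-W+1)_+\},\qquad \Lambda(r)=1+(r-3W)_+^2,\\
s_\zeta(r)=\chi(r)\bigl((r-\zeta)^2-1\bigr)-\chi'(r)(r-\zeta),
\end{gather*}
where $\chi'(r)=\Ind{W-1<r<W}$. The function $s_\zeta$ vanishes for $r\le W-1$, and
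\begin{equation}\label{eq:Lambda}
1+|r-\zeta|^2\le CW^2\Lambda(r)\qquad\text{for } r\ge W-1,\ |\zeta|\le13W .
\end{equation}
For small enough $a_0$, it follows that
\begin{equation}\label{eq:small}
\frac{a|s_\zeta(r)|}{\Lambda(r)}\le\frac1{2\sqrt m}\qquad\text{for } r\in\R,\ |\zeta|\le13W .
\end{equation}

\begin{lemma}\label{lem:hard}
Let either $\mu\in[2W,3W]$ and $b\in\{0,a\}$, or $(\mu,b)=(0,0)$. There is a family in $\mathcal P$ with responses $(r,\epsilon)\in\R\times\{\pm1\}$ and reward $r$ such that, at $\theta=0$, the target is $g=bc_N$, the score is $\epsilon\Lambda(r)$, and the response law $\Prob_{\mu,b}$ has density
\[
\tfrac12\,\phi(r-\mu)\Bigl(1+b\epsilon\,\frac{s_\mu(r)}{\Lambda(r)}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $z=r-\mu$, $\sigma_\theta=1+b\sin\theta\in[1/2,2]$, and
\[
F_\theta(r)=(1-\chi(r))\Phi(z)+\chi(r)\Phi(z/\sigma_\theta).
\]
This function is absolutely continuous in $r$, with derivative
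\[
f_\theta(r)=(1-\chi)\phi(z)+\chi\,\frac{\phi(z/\sigma_\theta)}{\sigma_\theta}+\chi'\bigl(\Phi(z/\sigma_\theta)-\Phi(z)\bigr).
\]
Outside $[W-1,W]$, $f_\theta$ coincides with a Gaussian density. On $[W-1,W]$ we have $|z|\le3W$, so $|z'^2-z^2|\le Ca_0$ for all $z'$ between $z$ and $z/\sigma_\theta$. On this interval, therefore, $f_\theta=\phi(z)(1+O(a_0))$ and $|\partial_\theta f_\theta|\le Cb(1+z^2)\phi(z)$. For small $a_0$, we conclude that $f_\theta$ is a positive probability density and, using \eqref{eq:Lambda}, that
\[
|\partial_\theta\log f_\theta(r)|\le Cb(1+z^2)\Ind{r>W-1}\le\Lambda(r).
\]
Direct differentiation gives $\partial_\theta\log f_\theta|_{\theta=0}=bs_\mu$.

Above $W$, the law agrees with $\mathcal N(\mu,\sigma_\theta^2)$. If $\mu\ge2W$, then $\mu+\sigma_\theta z_p>W$. If $b=0$, the whole law is Gaussian. In either case Assumption~\ref{as:tail} holds for every $\theta$, and $g=bc_N$ at $\theta=0$.

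Given $r\sim f_\theta$, draw $\epsilon$ with probability proportional to $(1+b\epsilon s_\mu(r)/\Lambda(r))e^{\theta\epsilon\Lambda(r)}$. These weights are positive by \eqref{eq:small}. The score of the resulting policy is
\[
S=\partial_\theta\log f_\theta(r)+\Lambda(r)\bigl(\epsilon-\E_\theta[\epsilon\mid r]\bigr).
\]
At $\theta=0$ we have $\E[\epsilon\mid r]=bs_\mu(r)/\Lambda(r)$, so $S=\epsilon\Lambda(r)$.

For every $\theta$, $|S|\le3\Lambda(r)\le3(1+z^2)$, because $\mu\le3W$. The formula for $F_\theta$ gives $\Prob(|z|>t)\le2\bar\Phi(t/2)$. Hence Assumption~\ref{as:mom} holds with absolute constants. The likelihood-ratio identity follows by dominated convergence, since $f_\theta\le C\phi(z/2)$.
\end{proof}

In all these instances, the rollout is the same function of $(r,\epsilon)$. Thus $\widehat b:=\widehat g/c_N$ is a single function of $(r_i,\epsilon_i)_{i\le m}$, and its target under $\Prob_{\mu,b}$ is $b$. We use the following consequence of Cauchy--Schwarz. If $\mathcal L=\mathcal L(r,\epsilon)$ is real, with $\E\mathcal L=1$ and $\E\mathcal L^2\le1+\delta$, then
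\begin{equation}\label{eq:hcr}
\Bigl|\E\Bigl[(\widehat b-\E\widehat b)\prod_{i=1}^m\mathcal L(r_i,\epsilon_i)\Bigr]\Bigr|^2\le(e^{m\delta}-1)\Var\widehat b .
\end{equation}

\paragraph{Part (a).}
Take $W=2+2|z_p|$ and $\mu=2W$. Let $\mathcal E^2$ be the worst-case mean squared error of $\widehat b$, which we may assume is finite. Apply \eqref{eq:hcr} under $\Prob_{\mu,0}$ with $\mathcal L=d\Prob_{\mu,a}/d\Prob_{\mu,0}$. By \eqref{eq:small} we can take $\delta=1/(4m)$, so
\[
a-2\mathcal E\le|\E_{\mu,a}\widehat b-\E_{\mu,0}\widehat b|\le\mathcal E .
\]
Hence $\mathcal E\ge a/3\ge c/\sqrt m$. Multiplying by $c_N$ proves (a).

\paragraph{Part (b): an entire function.}
Let $\mathsf b$ be the worst-case bias of $\widehat b$. By hypothesis, $\Var_{0,0}\widehat b\le C_1\kappa/m$ for an absolute constant $C_1\ge1$. For a standard normal $Z$, Cauchy--Schwarz gives
\[
\iota:=\E\,s_0(Z)^2\le\E\bigl[(1+|Z|+Z^2)^2\Ind{Z>W-1}\bigr]\le Ce^{-(W-1)^2/4}.
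\]
Take $W=C_2\sqrt{\log\kappa}$, with $C_2\ge1$ depending only on $\alpha$ and large enough that $W\ge2+2|z_p|$ and $\iota\le1/(8C_1\kappa)$. For $\zeta\in\mathbb C$, define
\[
\mathcal L_\zeta(r,\epsilon)=e^{\zeta r-\zeta^2/2}\Bigl(1+a\epsilon\frac{s_\zeta(r)}{\Lambda(r)}\Bigr),
\qquad
\Psi(\zeta)=\E_{0,0}\Bigl[(\widehat b-\E_{0,0}\widehat b)\prod_{i=1}^m\mathcal L_\zeta(r_i,\epsilon_i)\Bigr]-a .
\]
The integrand is entire in $\zeta$. For $\zeta$ in a compact set, $\mathcal L_\zeta$ is dominated by a function of the form $Ke^{K|r|}$, which is square integrable under $\Prob_{0,0}$. So $\Psi$ is entire. We record three bounds on it.

First, for $\zeta\in[2W,3W]$ we have $\mathcal L_\zeta=d\Prob_{\zeta,a}/d\Prob_{0,0}$. Then $\Psi(\zeta)=(\E_{\zeta,a}\widehat b-a)-\E_{0,0}\widehat b$, and so
\begin{equation}\label{eq:psi1}
|\Psi(\zeta)|\le2\mathsf b,\qquad\zeta\in[2W,3W].
\end{equation}
Second, $\E|e^{\zeta Z-\zeta^2/2}|^2=e^{|\zeta|^2}$. By \eqref{eq:small}, Cauchy--Schwarz and $\kappa\le e^{W^2}$,
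\begin{equation}\label{eq:psi2}
|\Psi(\zeta)|\le1+\sqrt{C_1\kappa}\,\bigl(\tfrac32e^{|\zeta|^2/2}\bigr)^m\le H:=e^{C_3mW^2},\qquad|\zeta|\le13W,
\end{equation}
for an absolute constant $C_3$. Third, $\E_{0,0}\mathcal L_0=1$ and $\E_{0,0}\mathcal L_0^2\le1+a^2\iota$, with $ma^2\iota\le1$. By \eqref{eq:hcr}, $|\Psi(0)+a|^2\le2a^2\iota\,C_1\kappa\le a^2/4$. Therefore
\begin{equation}\label{eq:psi3}
|\Psi(0)|\ge a/2 .
\end{equation}
This last step does not require $\mathcal L_0$ to come from a member of $\mathcal P$.

\paragraph{Part (b): extrapolation.}
Substitute $\zeta=W(5+\xi)/2$. The interval $[2W,3W]$ becomes $[-1,1]$, the point $\zeta=0$ becomes $\xi=-5$, and \eqref{eq:psi2} applies for $|\xi|\le20$. Let $\Psi_d$ consist of the terms of degree less than $d$ in the Taylor series of $\Psi$ at $\xi=0$. Cauchy's estimates give $|\Psi-\Psi_d|\le2H(|\xi|/20)^d$ for $|\xi|\le5$.

By the extremal property of Chebyshev polynomials, a real polynomial $Q$ of degree at most $d$ satisfies $|Q(\xi)|\le(2|\xi|)^d\max_{[-1,1]}|Q|$ for real $\xi$ with $|\xi|\ge1$. Applying this to $\Psi_d$ and using \eqref{eq:psi1} and \eqref{eq:psi3}, we find
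\[
\frac a2\le10^d\bigl(2\mathsf b+2H\,20^{-d}\bigr)+2H\,4^{-d}\le2\cdot10^d\,\mathsf b+4H\,2^{-d}.
\]
Choose $d=\lceil\log_2(16H/a)\rceil\le CmW^2$. The last term is then at most $a/4$, so
\[
\mathsf b\ge\frac a8\,10^{-d}\ge e^{-CmW^2}=\kappa^{-CC_2^2m}.
\]
Multiply by $c_N\ge c\sqrt{\log N}$. Since $\kappa\ge2$, constant factors can be absorbed into the exponent, which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}

\paragraph{A smooth rank weight.}
Fix two smooth probability densities supported on disjoint compact subintervals of $(0,p)$. They give different means to $u\mapsto z_u$. Some affine combination $w$ of them therefore satisfies
\[
\int_0^1w(u)\,du=1,\qquad\int_0^1w(u)z_u\,du=c_N,\qquad|w|+|w'|+|w''|\le C\sqrt{\log N}.
\]
Let $A(r)=\int_{-\infty}^rw(\bar F(t))\,dt$, so that $|A(r)|\le C\sqrt{\log N}\,(r-q)_+$. By \eqref{eq:h},
\begin{equation}\label{eq:oracle}
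\E[A(R)S]=\int w(\bar F(t))h(t)\,dt=\int_0^1w(u)(\nabla\mu+z_u\nabla\sigma)\,du=g .
\end{equation}

\paragraph{Unbiased estimation of the weight.}
Put $n=\lfloor m/3\rfloor$. Draw a level $I\ge0$ with $\Prob(I=l)=\eta_l:=2^{-3l/2}/3$ for $l\ge1$, placing the remaining mass at $0$. Let $u_0(t)$ be the fraction of rewards above $t$ in a batch of $n$ rollouts. If $I\ge1$, let $u_1(t)$ and $u_2(t)$ be the corresponding fractions in two fresh batches of size $n2^{I-1}$. Define
\[
\widehat w(t)=w(u_0(t))+\frac{\Ind{I\ge1}}{\eta_I}
\Bigl[w\Bigl(\frac{u_1(t)+u_2(t)}2\Bigr)-\frac{w(u_1(t))+w(u_2(t))}2\Bigr].
\]
The bracket is at most $\|w''\|_\infty(u_1-u_2)^2/8$ in absolute value. A fraction computed from $s$ rollouts has variance $F\bar F/s$ and fourth central moment at most $2F\bar F/s^2$. Hence
\[
\E|\widehat w(t)-w(\bar F(t))|^2
\le C\log N\,F(t)\bar F(t)\Bigl[\frac1n+\sum_{l\ge1}\frac{1}{\eta_l\,n^24^l}\Bigr]
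\le\frac{C\log N}{n}F(t)\bar F(t).
\]
Let $\bar w_l=\E\,w\bigl(\mathrm{Bin}(n2^l,\bar F(t))/(n2^l)\bigr)$. Given $I=l$, the bracket has mean $\bar w_l-\bar w_{l-1}$. Summing over $l$ gives $\E\widehat w(t)=\lim_l\bar w_l=w(\bar F(t))$. By Minkowski's inequality and \eqref{eq:env}, the integrated error $\Xi=\int|\widehat w(t)-w(\bar F(t))|\,dt$ satisfies $\|\Xi\|_2\le CM\sqrt{\log N/n}$.

\paragraph{The estimator.}
With $n$ further rollouts, set
\[
\widehat g^{\,\mathrm{rand}}_m=\frac1n\sum_{i=1}^nS_i\int_{-\infty}^{R_i}\widehat w(t)\,dt .
\]
It is unbiased by independence, Fubini's theorem and \eqref{eq:oracle}. The average $n^{-1}\sum_iA(R_i)S_i$ has variance at most $CM^2G^2\log N/n$. The estimator differs from this average by at most $\Xi\,n^{-1}\sum_i\|S_i\|$, whose second moment obeys the same bound. This proves the variance claim. The expected number of rollouts is $2n+\frac n3\sum_{l\ge1}2^{-l/2}\le3n\le m$. \qed

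\subsection{Proof of Theorem~\ref{thm:range}}\label{app:range}

Write $v=\sigma^2$. By Lemma~\ref{lem:basic}, $|q|+\|\nabla\mu\|+\|\nabla v\|\le C$, and $(\mu,v)$ lies in a known compact subset of $\R\times(0,\infty)$. Since $\|g\|\le C\sqrt{\log N}$, the zero estimator suffices for bounded $m$, so we assume that $m$ is large. After subtracting a known constant from the rewards, we may also assume $q<0$.

Differentiating \eqref{eq:h} in the reward variable shows that $\E[S\mid R=t]$ is the $\theta$-gradient of the $\mathcal N(\mu,v)$ log-density at almost every $t>0$. For a measurable $u:\R^s\to\R$ of polynomial growth, let $\Gamma_u(\mu,v)$ be its mean under $\mathcal N(\mu,v)^{\otimes s}$. If $u$ vanishes outside $(0,\infty)^s$, then
\begin{equation}\label{eq:observed}
\E\,u(R_1,\dots,R_s)=\Gamma_u,
\qquad
\E\Bigl[u(R_1,\dots,R_s)\sum_{i=1}^sS_i\Bigr]=\nabla\Gamma_u .
\end{equation}

We reduce the square root $\sigma=\sqrt v$ to rational functions through the elementary integral
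\begin{equation}\label{eq:sqrt}
\sigma=\frac2\pi\int_0^{\pi/2}f_{\sin^2\vartheta}\,d\vartheta,
\qquad f_\lambda:=\frac{v}{1-\lambda+\lambda v}.
\end{equation}
In what follows, $f$ denotes either $\mu$ or $f_\lambda$ with $0<\lambda<1$. All constants are uniform in $\lambda$. The first lemma expresses $\nabla f$ as a ratio of two quantities that have unbiased estimators.

\begin{lemma}\label{lem:ratio}
There are statistics $\epsilon\in\{\pm1\}$ and $Q$, each using four rollouts, and a known $\delta_0>0$ such that $\delta:=\E\epsilon\ge\delta_0$, $\E Q=\delta\nabla f$ and $\E\|Q\|^2\le C$.
\end{lemma}

\begin{proof}
Fix a nonzero smooth function $\psi\ge0$ with compact support in $(0,1)$. Let $\psi_i(r)=r^i\psi(r)$, $a_i=\E\psi_i(R)$ and $b_i=\E\psi_i'(R)$. Gaussian integration by parts gives $a_{i+1}=\mu a_i+vb_i$ for $i=0,1$. With $\Delta=a_0b_1-a_1b_0$, it follows that
\[
\mu\Delta=a_1b_1-a_2b_0,\qquad v\Delta=a_0a_2-a_1^2 .
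\]
The last expression is positive by the strict Cauchy--Schwarz inequality, so $\Delta\ge c$ by compactness. Since $f_\lambda=v\Delta/((1-\lambda)\Delta+\lambda v\Delta)$, in every case we can write $f=\mathsf X/\mathsf Y$ with $\mathsf Y\ge c$. Here $\mathsf X$ and $\mathsf Y$ are quadratic forms in $(a_0,a_1,a_2,b_0,b_1)$ with known bounded coefficients.

Both $\mathsf Y^2$ and $\mathsf Y^2\nabla f=\mathsf Y\nabla\mathsf X-\mathsf X\nabla\mathsf Y$ are linear combinations of products of four factors. By \eqref{eq:observed}, each factor has an unbiased estimator from one rollout, and we use a different rollout for each factor. This yields an unbiased estimator $Y$ of $\mathsf Y^2$ with $|Y|\le C_0$ for a known $C_0$. It also yields an unbiased estimator of $\mathsf Y^2\nabla f$ with bounded second moment. Let $Q$ be the latter divided by $C_0$, and let $\epsilon=1$ with conditional probability $(1+Y/C_0)/2$. Then $\delta=\mathsf Y^2/C_0$.
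\end{proof}

The second lemma gives an estimator with very small bias and a large second moment. We will invoke it only on a rare event.

\begin{lemma}\label{lem:crude}
For every integer $d\ge1$, there is a statistic $U$ of three rollouts with $\|\E U-\nabla f\|\le C^dd^{-d/2}$ and $\E\|U\|^2\le C^d$.
\end{lemma}

\begin{proof}
We first find $u:\R^3\to\R$ with $\Gamma_u=f$ and $|u(y)|\le C(1+\|y\|^2)$. For $f=\mu$, take $u(y)=y_1$. For $f=f_\lambda$, let $s^2(y)=\frac12\sum_i(y_i-\bar y)^2$ be the sample variance, which is exponential with mean $v$ under $\mathcal N(\mu,v)^{\otimes3}$. Then
\[
u(y)=\lambda^{-1}\bigl(1-e^{-\lambda s^2(y)/(1-\lambda)}\bigr)
\]
has mean $f_\lambda$, and $0\le u\le\min\{1/\lambda,s^2/(1-\lambda)\}\le2+2s^2$.

Next we move $u$ into the positive octant. Write $y=r\nu$ with $r\ge0$ and $\nu$ on the unit sphere, and let $t(\nu)=(\nu_1+\nu_2+\nu_3)/\sqrt3$. Under the normalized surface measure $d\nu$, the variable $t(\nu)$ is uniform on $[-1,1]$. If some $\nu_i\le0$, then $t(\nu)\le\sqrt{2/3}<0.9$. Let $P_0,P_1,\dots$ be the orthonormal polynomials of $L^2([0.9,1],dt/2)$. They are rescaled Legendre polynomials, so $|P_i|\le C^{i+1}$ on $[-1,1]$. For $r>0$, define
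\[
\widetilde u(r\nu)=\Ind{t(\nu)\ge0.9}\sum_{i<d}P_i(t(\nu))\int u(r\nu')P_i(t(\nu'))\,d\nu' ,
\]
and set $\widetilde u(0)=0$. This function vanishes outside $(0,\infty)^3$, and $|\widetilde u|\le C^d(1+r^2)$. On each sphere, $\widetilde u-u$ is orthogonal to all polynomials in $t(\nu)$ of degree less than $d$.

The density of $\mathcal N(\mu,v)^{\otimes3}$ at $r\nu$ is $Z(\mu,v)\,e^{-r^2/(2v)}e^{\sqrt3\mu rt(\nu)/v}$, where $Z(\mu,v)=(2\pi v)^{-3/2}e^{-3\mu^2/(2v)}$. With $\mathcal R_d(x)=\sum_{i\ge d}x^i/i!$, orthogonality gives
\[
\Gamma_{\widetilde u}-f=\int_{\R^3}(\widetilde u-u)\,Z(\mu,v)\,e^{-r^2/(2v)}\,\mathcal R_d\bigl(\sqrt3\mu rt(\nu)/v\bigr)\,dy .
\]
We have $\mathcal R_d'=\mathcal R_{d-1}$ and $|\mathcal R_d(x)|\le|x|^de^{|x|}/d!$. The partial derivatives of $\Gamma_{\widetilde u}-f$ in $\mu$ and $v$ are therefore bounded by
\[
\frac{C^d}{(d-1)!}\int_0^\infty(1+r)^{d+6}e^{Cr-cr^2}dr\le C^dd^{-d/2}.
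\]
Take $U=\widetilde u(R_1,R_2,R_3)(S_1+S_2+S_3)$. The bias bound follows from \eqref{eq:observed} and the chain rule. Applying \eqref{eq:observed} to $\widetilde u^4$ gives $\|\widetilde u(R_1,R_2,R_3)\|_4\le C^d$, and H\"older's inequality gives the second-moment bound.
\end{proof}

\paragraph{Combining the two lemmas.}
Let $n=\lfloor(m-3)/8\rfloor$ and $\ell=\lfloor\delta_0n/2\rfloor\ge1$. From disjoint sets of rollouts, form a walk $X_s=\epsilon_1+\dots+\epsilon_s$ for $s\le n$, an average $\bar Q$ of $n$ copies of $Q$, and one copy of $U$. Let $\tau$ be the first time that the walk, continued indefinitely, reaches $\ell$. The truncated time $\tau\wedge n$ is observable. Define
\[
\xi=1-\frac{X_{\tau\wedge n}}{\ell},
\qquad
\widehat g_f=\frac{\tau\wedge n}{\ell}\,\bar Q+\xi U .
\]
We have $0\le\xi\le C$, and $\xi=0$ unless $X_n<\ell$. By Hoeffding's inequality, $\E\xi^2\le Ce^{-\delta_0^2n/8}$. Choose $d=\lfloor c_0n\rfloor$ in Lemma~\ref{lem:crude}, with $c_0>0$ small enough that $\E\xi^2\,\E\|U\|^2\le Ce^{-cn}$.

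\paragraph{Bias.}
Wald's identity gives $\delta\,\E[\tau\wedge n]=\E X_{\tau\wedge n}=\ell(1-\E\xi)$. By independence,
\[
\|\E\widehat g_f-\nabla f\|=\E\xi\,\|\E U-\nabla f\|\le C^dd^{-d/2}\le Cm^{-cm}.
\]

\paragraph{Variance.}
The passage time to $\ell$ of a $\pm1$ walk with drift $\delta$ has variance $\ell(1-\delta^2)/\delta^3$. Truncation is $1$-Lipschitz, so it does not increase variance. Thus $(\tau\wedge n)/\ell$ is bounded by $C$ and has variance at most $C/n$. It is independent of $\bar Q$, which has bounded mean and variance at most $C/n$. Their product therefore has variance at most $C/n$. The choice of $d$ controls the term $\xi U$, and so $\Var\widehat g_f\le C/m$.

\paragraph{Conclusion.}
Use the same rollouts and the same auxiliary uniform variables for every $f$, and set
\[
\widehat g^{\,\mathrm{range}}_m=\widehat g_\mu+\frac{2c_N}\pi\int_0^{\pi/2}\widehat g_{f_{\sin^2\vartheta}}\,d\vartheta .
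\]
We may differentiate \eqref{eq:sqrt} under the integral, because $\partial_vf_\lambda$ is uniformly bounded. The bias and variance bounds above, together with Minkowski's inequality, prove the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:sgd}}\label{app:sgd}

Condition on $\theta_t$, and write $\nabla_t=\nabla\widehat J(\theta_t)$ and $\bar G_t=\E\widehat G_t$. The promptwise gradients are uniformly bounded, so $\nabla_t=\E_x[g-\beta\nabla K_{\theta_t}(x)]$. Lemma~\ref{lem:basic} and the relevant theorem give
\[
\|\bar G_t-\nabla_t\|^2\le C\mathsf B_m,
\qquad
\Var\widehat G_t\le C\,\frac{\log N+\beta^2}{P}.
\]
By smoothness and $\gamma L\le1$,
\begin{align*}
\E\widehat J(\theta_{t+1})-\widehat J(\theta_t)
&\ge\gamma\langle\nabla_t,\bar G_t\rangle-\frac\gamma2\|\bar G_t\|^2-\frac{L\gamma^2}2\Var\widehat G_t\\
&=\frac\gamma2\Bigl(\|\nabla_t\|^2-\|\bar G_t-\nabla_t\|^2-\gamma L\Var\widehat G_t\Bigr).
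\end{align*}
Taking expectations, summing over $t<T$ and using $\widehat J(\theta_T)\le\widehat J^\star$ completes the proof. \qed

\end{document}
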